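# Policy iteration based deterministic Q-learning without positive definiteness or detectability

Claude

*Autonomous unpublished manuscript*

**Abstract** Policy iteration based Q-learning is studied for undiscounted discrete-time nonlinear systems with continuous dynamics and a continuous utility function of arbitrary sign. The iteration starts from an admissible control law, and the cost is minimized over trajectories that tend to the origin. Detectability is not assumed. If the minima in the algorithm are attained and each evaluation starts from the previous Q function, the iterative Q functions decrease to the optimum whenever the optimal cost is finite. Every iterative control law is also asymptotically stabilizing under three further conditions: the problem is dissipative (not necessarily strictly), escape to infinity has unbounded cost, and the iterates obey a continuity and tie-breaking condition at the states where lossless motion is possible. Examples show that the last two conditions cannot be omitted. When a vanishing threshold is placed in the improvement step, finiteness of the optimal cost alone guarantees existence, stability and convergence of the iterates. For nonnegative utilities and a continuous initial law, a worst-case evaluation also gives each iterate a disturbance margin that is positive away from the origin.

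**Keywords** adaptive dynamic programming, Q-learning, policy iteration, indefinite utility, dissipativity, nonlinear systems, optimal control

## 1 Introduction

Policy iteration is a basic method of adaptive dynamic programming. It is attractive for control because the intermediate laws, and not only their limit, are expected to stabilize the plant. Wei and Liu [1] formulated the method in terms of Q functions for deterministic nonlinear systems. Their main theorems state that, for a positive definite utility, every iterative law is stabilizing and the iterative Q functions decrease to the optimum. Heydari [2] gave a related analysis.

Later work relaxed these hypotheses. Bertsekas [3] proved convergence for nonnegative utilities when the optimal cost is positive off the target and can be approximated by terminating policies. Granzotto et al. [4] replaced positive definiteness by nonnegativity and detectability, and obtained stability and error bounds. They also showed that the improvement step may have no minimizer, and introduced a regularized algorithm, PI⁺, which is feasible and robustly stabilizing under detectability. Without detectability, the natural goal is the least cost among stabilizing controls. Bertsekas [5] studied this problem for nonnegative utilities, showed that ordinary policy iteration can fail, and proposed modified methods, including one that perturbs the utility.

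More is known for linear-quadratic problems. There the iterates of Hewer's method [6] remain stabilizing and approach the maximal Riccati solution even for indefinite, undetectable weights [7,8]. To our knowledge, no counterpart is available for general nonlinear systems. Yet minimum-energy problems need not be detectable, and economic objectives need not have a sign [9]. In such problems the iterative cost is no longer a strict Lyapunov function, and the system may be able to move forever, away from the origin, at no cost.

This paper extends the theorems of [1] to that situation.

First, Theorem 1 proves that the unmodified algorithm preserves stability under mere dissipativity. It requires a condition at infinity, which is void on compact state sets, and a regularity condition on the iterates. The latter holds when the laws are continuous and the minimizers unique, as is tacitly assumed in [1]. The proof shows that nearly lossless trajectories of the new law must follow trajectories of the old one.

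Second, Theorem 2 shows that, when the minima are attained, finiteness of the optimal cost is necessary and sufficient for monotone convergence to a finite optimum.

Next, Theorem 3 gives a thresholded implementation that needs no hypothesis on the iterates, no dissipativity and no existence of minimizers. It has a robust version for nonnegative utilities and a continuous initial law.

Finally, three examples illustrate the results and their limits.

## 2 Problem formulation

Consider the system

$$x_{k+1}=F(x_k,u_k),\qquad x_k\in X,\quad u_k\in\Gamma(x_k), \tag{1}$$

with a real-valued utility function $U(x,u)$. The following assumption is in force throughout.

**Assumption 1.** The set $X\subset\mathbb R^n$ is closed and contains $0$. The sets $\Gamma(x)\subset\mathbb R^m$ are nonempty, $0\in\Gamma(0)$, and $F(x,u)\in X$ for $u\in\Gamma(x)$. If $y_j\to x$ in $X$ and $u\in\Gamma(x)$, then some controls $u_j\in\Gamma(y_j)$ converge to $u$. The functions $F$ and $U$ are continuous, with $F(0,0)=0$ and $U(0,0)=0$.

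The unconstrained case $X=\mathbb R^n$, $\Gamma\equiv\mathbb R^m$ is included.

A trajectory of (1) is called *regulating* if $x_k\to0$ and its cost $\sum_kU(x_k,u_k)$ is a convergent series. Define

$$J^*(x)=\inf\Big\{\sum_{k=0}^\infty U(x_k,u_k):\ \text{regulating trajectories with }x_0=x\Big\} \tag{2}$$

and $Q^*(x,u)=U(x,u)+J^*(F(x,u))$. A trajectory is regulating exactly when its tail is, so

$$J^*(x)=\inf_{u\in\Gamma(x)}Q^*(x,u). \tag{3}$$

Thus $Q^*$ satisfies the Q-Bellman equation. If $U(x,u)\ge\alpha(|x|)$ for a class-$\mathcal K$ function $\alpha$, every trajectory of finite cost is regulating, and $Q^*$ is the optimal Q function of [1].

For a control law $v$, with $v(x)\in\Gamma(x)$, write $f_v(x)=F(x,v(x))$. Let $J_v(x)$ be the cost of its trajectory from $x$.

**Definition 1.** A law $v$ is *admissible* if $v(0)=0$, the origin is Lyapunov stable for $f_v$, all trajectories of $v$ are regulating, and $J_v(x)\to0$ as $x\to0$.

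Continuity of $v$ is not required. The last property is used implicitly in [1] and is assumed in [4]. Throughout, an admissible law $v_0$ is given. Hence $J^*\le J_{v_0}<\infty$, and "$J^*$ is finite" means that $J^*(x)>-\infty$ for every $x$.

**Definition 2.** A *storage function* is a function $S:X\to\mathbb R$, continuous at $0$ with $S(0)=0$, whose *loss*

$$\ell(x,u)=U(x,u)+S(F(x,u))-S(x) \tag{4}$$

is nonnegative. The problem is *dissipative* if such an $S$ exists. The *lossless set* $Z$ of $S$ consists of the points $y\in X$ for which there are trajectories whose initial states tend to $y$ and whose total losses $\sum_k\ell(x_k,u_k)$ tend to $0$.

Up to the sign of $S$, this is the dissipativity of Willems [10], and $\ell$ is the rotated cost of [9]. If $U\ge0$, then $S=0$ is a storage function. The set $Z$ always contains $0$ and may be all of $X$.

Parts (iii) and (iv) of the next lemma adapt classical arguments of [10].

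**Lemma 1.**

(i) If $v$ is admissible and continuous, then $f_v^k\to0$ uniformly on compact sets, and $J_v$ is continuous.

(ii) If $J^*(0)>-\infty$, then $J^*(0)=0$.

(iii) Every storage function satisfies $S\le J^*$. The problem is dissipative if and only if $J^*$ is finite and continuous at $0$.

(iv) Suppose every $x\in X$ can be reached from $0$ in finitely many steps at a cost $r(x)$, where $r(x)\to0$ as $x\to0$. Then the problem is dissipative if and only if $J^*(0)>-\infty$.

*Proof.* (i) Given $\eta>0$, choose an open ball about $0$ from which the trajectories of $v$ have norm below $\eta$ forever. Each point has a neighborhood that some iterate of $f_v$ maps into this ball. A finite covering gives the first claim. The difference between $J_v$ and its continuous $N$th partial sum is $J_v\circ f_v^N$, which therefore tends to $0$ uniformly on compact sets.

(ii) Take a regulating trajectory from $0$ with cost $c$, and let $\eta>0$. For large $N$, its first $N$ steps cost less than $c+\eta$ and end in an open ball on which $J_{v_0}<\eta$. By Assumption 1, every $y$ near $0$ has an $N$-step trajectory with the same two properties. Continuing with $v_0$ gives $J^*(y)<c+2\eta$. Hence $\limsup_{y\to0}J^*(y)\le J^*(0)$.

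Along the original trajectory, (3) gives
$$J^*(0)\le\sum_{k<N}U(x_k,u_k)+J^*(x_N).$$
Letting $N\to\infty$ yields $J^*(0)\le c+J^*(0)$, so $c\ge0$. The zero trajectory has cost $0$.

(iii) Summing $\ell\ge0$ along regulating trajectories gives $S\le J^*\le J_{v_0}$. So $J^*$ is finite and continuous at $0$. Conversely, if $J^*$ has these properties, it is a storage function by (ii) and (3).

(iv) If $J^*(0)>-\infty$, then (ii) and (3) give $-r\le J^*\le J_{v_0}$. Both implications now follow from (iii). ∎

## 3 Policy iteration based Q-learning for utilities of arbitrary sign

This section states the algorithm and then establishes its stability and convergence.

### 3.1 Derivation of the algorithm

Put $V_0=J_{v_0}$, and write $Q_i(x,u)=U(x,u)+V_i(F(x,u))$. As in [1], the law is updated by

$$v_{i+1}(x)\in\arg\min_{u\in\Gamma(x)}Q_i(x,u), \tag{5}$$

and the next Q function solves

$$Q_{i+1}(x,u)=U(x,u)+Q_{i+1}(x',v_{i+1}(x')),\qquad x'=F(x,u). \tag{6}$$

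Equation (6) has many solutions. We take the one obtained by successive substitution starting from $Q_i$, which is the limiting form of optimistic evaluation [3,5]. Define the *gain*
$$g_i(x)=V_i(x)-Q_i(x,v_{i+1}(x)).$$
If $(x_k,u_k)$ is the trajectory of $v_{i+1}$ from $x$, this solution is given by

$$V_{i+1}(x)=\lim_{N\to\infty}\Big[\sum_{k<N}U(x_k,u_k)+V_i(x_N)\Big]=V_i(x)-\sum_{k=0}^\infty g_i(x_k). \tag{7}$$

As long as the iterates are finite, induction gives $V_i(x)=Q_i(x,v_i(x))$. Hence $g_i\ge0$, and the bracket in (7) is non-increasing in $N$. If $V_i\ge J^*$, the bracket is at least $J^*(x)$ by (3). Therefore, when $J^*$ is finite, all $V_i$ are finite and

$$J^*(x)\le V_{i+1}(x)\le\min_uQ_i(x,u)\le V_i(x). \tag{8}$$

Under the hypotheses of Theorem 1, $V_i$ is simply the cost of $v_i$, so the algorithm is exactly that of [1]. It does not use a storage function.

### 3.2 Properties of the algorithm

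Given a storage function with lossless set $Z$, consider the following conditions.

**(E)** Along every trajectory of (1) with $|x_k|\to\infty$, the quantities $\sum_{k<N}U(x_k,u_k)+J^*(x_N)$ are unbounded above.

**(R)** For every $i$ and every $y\in Z$, the map $f_{v_{i+1}}$ is continuous at $y$ and $g_i$ is lower semicontinuous at $y$. Moreover, $v_{i+1}(y)=v_i(y)$ if $g_i(y)=0$.

Condition (E) is void if $X$ is compact. It also holds if $U\ge0$ and $J^*$ is radially unbounded. The last part of (R) is Howard's tie rule [11]: the current control is kept if it is still a minimizer.

**Theorem 1.** Suppose that the problem is dissipative, the minima in (5) are attained, and (E) and (R) hold. Then every $v_i$ is admissible, and $V_i=J_{v_i}$.

*Proof.* Assume that $v=v_i$ is admissible with $V_i=J_v$. Write $w=v_{i+1}$ and $g=g_i$. The induction step has four parts.

(1) *The total loss and gain are bounded.* By (8) and Lemma 1(iii), $W=V_i-S$ is nonnegative. It vanishes and is continuous at $0$. By the definitions of $\ell$ and $g$,
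$$W(x)-W(f_w(x))=\ell(x,w(x))+g(x).$$
Summing along $x_k=f_w^k(x)$ gives

$$D(x):=\sum_{k=0}^\infty\big[\ell(x_k,w(x_k))+g(x_k)\big]\le W(x). \tag{9}$$

All terms are nonnegative, so $D$ decreases to $0$ along each trajectory of $w$. Also $g(0)=0$, and (R) gives $w(0)=0$.

(2) *Trajectories with small $D$ follow the old law.* We claim that

$$y_j\to y\ \text{ and }\ D(y_j)\to0\quad\Longrightarrow\quad f_w^k(y_j)\to f_v^k(y)\ \text{ for each }k. \tag{10}$$

The trajectories of $w$ from $y_j$ have total loss at most $D(y_j)$, so $y\in Z$. By (R),
$$0\le g(y)\le\liminf_j g(y_j)=0.$$
Hence $w(y)=v(y)$, and $f_w(y_j)\to f_w(y)=f_v(y)$. Since $D(f_w(y_j))\le D(y_j)$, the argument can be repeated with the points $f_w(y_j)$. This proves (10).

(3) *The origin is stable for $w$.* Otherwise there are $r>0$ and states $z_j\to0$ whose trajectories under $w$ reach $\{|x|\ge r\}$. Choose $\rho\in(0,r)$ such that the trajectories of $v$ from $\{|x|\le\rho\}$ remain in $\{|x|<r\}$.

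For large $j$, follow $w$ from $z_j$. Let $y_j$ be the last state of norm at most $\rho$ before the first state of norm at least $r$. Then
$$D(y_j)\le D(z_j)\le W(z_j)\to0.$$
Pass to a subsequence with $y_j\to y$, where $y\in X$ and $|y|\le\rho$. Choose $N\ge1$ with $|f_v^N(y)|<\rho$. By (10), for large $j$,
$$|f_w^k(y_j)|<r\quad(0\le k\le N),\qquad |f_w^N(y_j)|<\rho .$$
This contradicts the choice of $y_j$ as the last such state.

(4) *The law $w$ is admissible.* Along a trajectory of $w$,
$$\sum_{k<N}U(x_k,u_k)+J^*(x_N)\le\sum_{k<N}U(x_k,u_k)+V_i(x_N)\le V_i(x_0).$$
By (E), $|x_k|$ does not tend to infinity, so a subsequence $x_{k_j}$ converges to some $y\in X$. Since $D(x_{k_j})\to0$, (10) gives $x_{k_j+N}\to f_v^N(y)$ for every $N$. As $f_v^N(y)\to0$, it follows that $\liminf_k|x_k|=0$. Stability then gives $x_k\to0$.

Consequently $V_i(x_N)\to0$. By (7) and (8), the cost series converges to $V_{i+1}(x_0)$. Finally, $S\le V_{i+1}\le V_i$ shows that $V_{i+1}(x)\to0$ as $x\to0$. ∎

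Parts (3) and (4) use the compactness method of semidefinite Lyapunov theory [12]. That theory assumes asymptotic stability on the set where the Lyapunov function gives no information. Here (10) obtains the required property from the preceding iterate.

**Corollary 1.** Suppose that the problem is dissipative and the minima in (5) are attained. The conclusion of Theorem 1 holds in each of the following cases.

(a) Condition (E) holds, all $v_i$ are continuous, and ties are resolved by Howard's rule.

(b) The loss satisfies $\ell(x,u)\ge\alpha(|x|)$ for some $\alpha\in\mathcal K$, and the minimizers are arbitrary subject to $v_i(0)=0$.

*Proof.* The $i$th induction step uses (R) only at index $i$. In case (a), $V_i=J_{v_i}$ is continuous by Lemma 1(i). Hence $g_i$ is continuous, and (R) holds at index $i$.

In case (b), $Z=\{0\}$. Condition (E) follows from
$$\sum_{k<N}U(x_k,u_k)+J^*(x_N)\ge S(x_0)+\sum_{k<N}\alpha(|x_k|).$$
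Inequality (9), which does not use (R), gives $g_i(0)=0$ and $\alpha(|f_{v_{i+1}}(x)|)\le W(x)$. Since $g_i\ge0$ and $W(x)\to0$ as $x\to0$, (R) holds at $0$. ∎

Case (b) is essentially the known situation [1,4], written for the rotated cost. Case (a) allows lossless motion from every state. If $\Gamma$ is a fixed compact set, $v_0$ is continuous and the minimizers are unique, then the continuity and tie requirements of (a) hold automatically, by Lemma 1(i) and the maximum theorem.

We turn to convergence. The next lemma allows small errors, so that it also applies in Section 4.

**Lemma 2.** Let $J^*$ be finite. Let $V_0\ge V_1\ge\cdots\ge J^*$ be real functions on $X$, with $V_0$ vanishing and continuous at $0$. Suppose that $0\le\eta_i\to0$ and

$$V_{i+1}(x)\le U(x,u)+\sup\{V_i(y):y\in X,\ |y-F(x,u)|\le\eta_i\}+2\eta_i \tag{11}$$

whenever $|x|\ge\eta_i$ and $u\in\Gamma(x)$. Then, for every $x$ and every $c>J^*(x)$, some $V_i$ is less than $c$ on a neighborhood of $x$. In particular, $V_i\to J^*$, and the convergence is uniform on compact sets if $J^*$ is continuous.

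*Proof.* Set
$$\bar V(x)=\inf_{i\ge0,\ r>0}\ \sup\{V_i(y):y\in X,\ |y-x|\le r\}.$$
Then $\bar V\ge J^*$, $\bar V(0)\le0$, and $\limsup_{x\to0}\bar V(x)\le0$. We show that

$$\bar V(x)\le U(x,u)+\bar V(F(x,u)). \tag{12}$$

For $x=0$, this follows from $\bar V(0)\le0=J^*(0)$, (3), and $J^*\le\bar V$.

For $x\ne0$, take $c>\bar V(F(x,u))$ and $\eta>0$. There are $j$ and $r>0$ such that $V_j\le c$ within distance $2r$ of $F(x,u)$. By Assumption 1, $x$ has a neighborhood, bounded away from $0$, in which every $y$ admits a control $u'$ with
$$|F(y,u')-F(x,u)|\le r,\qquad U(y,u')\le U(x,u)+\eta .$$
For large $i$, (11) gives $V_{i+1}\le U(x,u)+c+\eta+2\eta_i$ on this neighborhood. This proves (12).

Iterating (12) along a regulating trajectory bounds $\bar V(x_0)$ by the cost of that trajectory. Hence $\bar V=J^*$, which is the first claim. Uniform convergence follows from monotonicity and a finite covering. ∎

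**Theorem 2.** Suppose that the minima in (5) are attained, and let the minimizers be chosen arbitrarily. The functions $V_i$ in (7) are finite and have a finite limit if and only if $J^*$ is finite. In that case
$$Q_{i+1}\le Q_i,\qquad \lim_{i\to\infty}Q_i=Q^*,\qquad \lim_{i\to\infty}V_i=J^*.$$
The convergence is uniform on compact sets if $J^*$ is continuous.

*Proof.* If $J^*$ is finite, apply Lemma 2 with $\eta_i=0$, using (8) and $Q_i-Q^*=(V_i-J^*)\circ F$.

Conversely, finite iterates satisfy $V_{i+1}(x)\le U(x,u)+V_i(F(x,u))$. Along any regulating trajectory this gives
$$V_N(x_0)\le\sum_{k<N}U(x_k,u_k)+V_0(x_N).$$
Hence $\lim_iV_i\le J^*$, and a finite limit forces $J^*$ to be finite. ∎

Lemma 1(iv), Corollary 1(a) and Theorem 2 together identify what replaces positive definiteness in [1].

**Corollary 2.** Let $X$ be compact and reachable from the origin as in Lemma 1(iv). Suppose that the minima in (5) are attained and that the laws $v_i$ are continuous and obey Howard's rule. Then the following statements are equivalent.

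(i) $J^*(0)>-\infty$.

(ii) The function $J^*$ is finite, every $v_i$ is admissible, and $Q_i$ decreases to $Q^*$.

## 4 Thresholded implementation of the algorithm

Condition (R) and the existence of minimizers concern the iterates, and may be hard to verify in advance. The implementation below needs neither. It can also account for disturbances, against which a discontinuous stabilizing law need not have any margin.

### 4.1 The evaluation step

A *margin* is a function $\delta:X\to[0,\infty)$ with $\delta(0)=0$. A *$\delta$-trajectory* of $v$ is a sequence in $X$ with
$$|x_{k+1}-f_v(x_k)|\le\delta(x_k),$$
and its cost is $\sum_kU(x_k,v(x_k))$. Call $v$ *$\delta$-admissible* if:

- $v(0)=0$, and the origin is stable for the $\delta$-trajectories of $v$;
- every $\delta$-trajectory tends to $0$ and has a convergent cost;
- the supremum $J_v^\delta(x)$ of these costs from $x$ is finite, and tends to $0$ as $x\to0$.

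For $\delta\equiv0$ this is Definition 1. An initial margin comes from a standard converse Lyapunov construction (compare [13]).

**Lemma 3.** Let $U\ge0$ and let $v_0$ be continuous. There is a continuous margin $\delta_0\le1$, positive on $X\setminus\{0\}$, such that $v_0$ is $\delta_0$-admissible and $J_{v_0}^{\delta_0}$ is locally bounded.

*Proof.* Write $f=f_{v_0}$ and
$$L(x)=\sup_{k\ge0}\Big(2-\frac1{k+1}\Big)|f^k(x)|.$$
By Lemma 1(i), the supremum is attained and $L$ is continuous. The weights increase strictly, so $\beta=L-L\circ f$ is positive off the origin. The function $H=J_{v_0}+L$ is continuous and satisfies
$$H(0)=0,\qquad H(x)\ge|x|,\qquad H(x)-H(f(x))=U(x,v_0(x))+\beta(x).$$

The closed set
$$C=\{(x,y)\in X\times X:H(y)\ge H(f(x))+\beta(x)/2\}$$
contains $(x,f(x))$ exactly when $x=0$. Put $\delta_0(x)=\min\{1,\tfrac12\operatorname{dist}((x,f(x)),C)\}$. Along every $\delta_0$-trajectory,
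$$U(x_k,v_0(x_k))+\beta(x_k)/2\le H(x_k)-H(x_{k+1}).$$
Thus $|x_k|\le H(x_0)$, and the cost lies in $[0,H(x_0)]$. Also $\beta(x_k)\to0$, which for a bounded sequence implies $x_k\to0$. ∎

Given margins $\delta_0\ge\delta_1\ge\cdots$, evaluate $v_i$ by $V_i=J_{v_i}^{\delta_i}$ and

$$Q_i(x,u)=U(x,u)+\sup\{V_i(y):y\in X,\ |y-F(x,u)|\le\delta_i(x)\}. \tag{13}$$

Splitting off the first step of a trajectory shows that $V_i(x)=Q_i(x,v_i(x))$. For zero margins, (13) is the evaluation of [1]. Worst-case models with shrinking uncertainty are also used in symbolic optimal control [14].

### 4.2 The improvement step

Choose thresholds $\varepsilon_i>0$ with $\varepsilon_i\to0$. Put $m_i(x)=\inf_uQ_i(x,u)$ and

$$\Sigma_i=\{x\in X:\ |x|\ge\varepsilon_i,\ \ V_i(x)>m_i(x)+2\varepsilon_i\}. \tag{14}$$

Outside $\Sigma_i$, keep $v_{i+1}(x)=v_i(x)$. On $\Sigma_i$, choose any control satisfying

$$Q_i(x,v_{i+1}(x))\le m_i(x)+\varepsilon_i. \tag{15}$$

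Thresholds are a familiar numerical device. Here they ensure that a trajectory departs from the old law only finitely often, as Howard's rule does on a finite state space.

**Theorem 3.** Consider either of the following cases.

(i) The function $J^*$ is finite, and all $\delta_i\equiv0$.

(ii) The utility is nonnegative, $v_0$ is continuous, and $\delta_i=\theta_i\delta_0$, where $\delta_0$ is given by Lemma 3 and the positive numbers $1=\theta_0\ge\theta_1\ge\cdots$ tend to $0$.

Then every step of (13)–(15) can be carried out. For all choices in (15), each $v_i$ is $\delta_i$-admissible, and $Q_i$ decreases to $Q^*$. The convergence is uniform on compact sets if $J^*$ is continuous.

*Proof.* In both cases $J^*$ is finite and $v_0$ is $\delta_0$-admissible. Suppose that $v_i$ is $\delta_i$-admissible. Its nominal trajectories are $\delta_i$-trajectories, so $V_i\ge J^*$. By (3) and (13), $J^*\le m_i\le V_i$. Thus $m_i$ is finite, and (15) has a solution.

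Take a $\delta_i$-trajectory of $v_{i+1}$, and set
$$c_N=\sum_{k<N}U(x_k,v_{i+1}(x_k))+V_i(x_N).$$
By (13),
$$c_{N+1}-c_N\le Q_i(x_N,v_{i+1}(x_N))-V_i(x_N).$$
The right side is $0$ outside $\Sigma_i$ and is less than $-\varepsilon_i$ on $\Sigma_i$. Moreover, $c_N\ge J^*(x_0)$ in case (i), and $c_N\ge0$ in case (ii). The trajectory therefore visits $\Sigma_i$ finitely often, and its tail is a $\delta_i$-trajectory of $v_i$. Hence it tends to $0$, and its cost converges to
$$\lim_Nc_N\le c_1\le Q_i(x_0,v_{i+1}(x_0)).$$

By stability, the $\delta_i$-trajectories of $v_i$ from some neighborhood of $0$ stay in $\{|x|<\varepsilon_i\}$, where the two laws agree. From that neighborhood, the two laws have the same $\delta_i$-trajectories and costs. So $v_{i+1}$ is $\delta_i$-admissible.

It is also $\delta_{i+1}$-admissible. In case (i) the margins coincide. In case (ii) the smaller margin only removes trajectories, and all costs are nonnegative. This completes the induction and gives
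$$J^*(x)\le V_{i+1}(x)\le Q_i(x,v_{i+1}(x))\le V_i(x).$$
It follows that $Q_{i+1}\le Q_i$. By (14) and (15), we also have $V_{i+1}(x)\le m_i(x)+2\varepsilon_i$ for $|x|\ge\varepsilon_i$.

Lemma 2 now applies with $\eta_i=\max\{\varepsilon_i,\sup_X\delta_i\}$. Its neighborhood statement shows that the supremum in (13) tends to $J^*(F(x,u))$, so $Q_i\to Q^*$. If $J^*$ is continuous, uniformity follows from Lemma 2 and the uniform continuity of $J^*$ on compact sets. ∎

The hypothesis of case (i) cannot be weakened, since it only asks that the optimum be finite. If $U$ is indefinite and a continuous storage function $S$ is known, case (ii) can be applied to the utility $\ell$. This changes the cost of each regulating trajectory by $-S(x_0)$, and hence does not change the optimization problem.

## 5 Examples

The following examples are solved exactly.

### 5.1 Example 1: an indefinite problem with lossless motion everywhere

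Let $X$ be the closed unit ball. Let $\varphi:X\to X$ be any continuous map with $|\varphi(x)|=|x|$, such as a rotation through a state-dependent angle. Take
$$F(x,u)=2\varphi(x)+u,\qquad \Gamma(x)=X-2\varphi(x),\qquad U(x,u)=|u|^2-|x|^2 .$$
The storage function $S(x)=|x|^2$ has loss $2|u+\varphi(x)|^2$, so $Z=X$. The law $u=-\varphi(x)$ keeps the norm constant at zero utility. Thus neither the sign conditions of [1–5] nor detectability hold.

Start from $v_0=-2\varphi$. For $0<t\le1$, the law $-(1+t)\varphi$ contracts the norm by the factor $1-t$. Its cost is $p|x|^2$ with $p=(2+t)/(2-t)$. The unique minimizer in (5) is then
$$-\frac{2p}{1+p}\varphi=-\Big(1+\frac t2\Big)\varphi .$$
Therefore
$$v_i=-(1+2^{-i})\varphi,\qquad V_i(x)=\frac{2+2^{-i}}{2-2^{-i}}\,|x|^2\ \downarrow\ J^*(x)=|x|^2 ,$$
in agreement with Corollary 1(a) and Theorem 2.

Every iterate is asymptotically stabilizing, but the limit law $-\varphi$ is not. A decay estimate independent of $i$, which holds under detectability [4], is therefore impossible in the present generality.

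### 5.2 Example 2: condition (R) cannot be omitted

Let $X=\Gamma(x)=[0,2]$, $F(x,u)=u$, and
$$a(x)=\min\{x^2,\ \tfrac14+2(x-1)^2\},\qquad U(x,u)=\min\{(u-x)^2+(x-1)^2,\ a(x)+u^2\}.$$
The utility is nonnegative and vanishes only at $(0,0)$ and $(1,1)$. For $S=0$ we have $Z=\{0,1\}$. The law $v_0=0$ is admissible, with $V_0=a$.

At $x=1+t$, the function $Q_0(x,\cdot)$ is the minimum of the three functions
$$(u-x)^2+t^2+\tfrac14+2(u-1)^2,\qquad (u-x)^2+t^2+u^2,\qquad a(x)+u^2+a(u).$$
Their least values are $\tfrac14+\tfrac53t^2$, $\tfrac12+t+\tfrac32t^2$ and $a(1+t)$. The first is strictly smallest for $0<t\le1$ and for small $t<0$. For these $t$, the unique minimizer is $v_1(1+t)=1+t/3$. Thus $v_1$ is not admissible under any tie rule.

At $x=1$ the minimizers are $0$ and $1$. Choosing $0$ obeys Howard's rule but violates continuity, and choosing $1$ does the reverse. So neither requirement in (R) can be dropped. Both cases of Theorem 3 apply to this problem.

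### 5.3 Example 3: condition (E) cannot be omitted

Let $X=\{0,1,2,\dots\}$, $F(x,u)=u$, $\Gamma(0)=\{0\}$ and $U(0,0)=0$. For $x\ge1$, let
$$\Gamma(x)=\{0,x+1\},\qquad U(x,0)=1+4\cdot2^{-x},\qquad U(x,x+1)=2^{-x}.$$
The utility is positive definite, and every function on $X$ is continuous. For $v_0=0$ and $x\ge1$,
$$Q_0(x,x+1)=1+3\cdot2^{-x}<Q_0(x,0).$$
Hence $v_1(x)=x+1$, and all nonzero trajectories of $v_1$ escape to infinity.

## 6 Conclusion and future work

The stability and convergence theorems of policy iteration based deterministic Q-learning have been extended to continuous utilities of arbitrary sign, without detectability. When the minima are attained, the algorithm with evaluation (7) converges to a finite optimum exactly when the optimal regulating cost is finite. Its iterates are admissible under dissipativity, (E) and (R). With a vanishing threshold, finiteness alone gives existence, admissibility and convergence from any admissible initial law.

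No convergence rate is asserted, and the general attractors of [4] have not been treated. Another remaining problem is to find broad conditions on $F$ and $U$ alone that imply (R) when the lossless set is nontrivial.
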